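\documentclass[a4paper]{llncs}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Nl}{\mathcal{N}_\lambda}

\title{Geometric Ergodicity in $(1,\lambda)$-ES Linear Optimization with Resampling:\\
An Exact Criterion and Exact Weighted Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider a $(1,\lambda)$-ES that maximizes a linear function under one linear constraint, handled by resampling. The movements have any almost everywhere positive density. The step size is constant, or is adapted by a memoryless rule with a weak local Lipschitz property. We give a necessary and sufficient condition for geometric ergodicity of the normalized distance to the constraint. When it holds, we obtain the exact convergence rate in weighted norms with a small exponent. For standard Gaussian movements and constant step size, we also find the exact rate in total variation if the constraint angle is close to $\pi/2$.
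\end{abstract}

\section{Basic Setting}

\begin{definition}\label{def}
Let $d,\lambda\ge2$ be integers, $\theta\in(0,\pi/2)$, $n=(\cos\theta,\sin\theta,0,\dots,0)^\top\in\R^d$ and $\R_+=(0,\infty)$, and let $\eta:(\R^d)^\lambda\to\R_+$ be a Borel function. Let $M_t^{i,j}$, for $t,j\ge1$ and $i=1\dots\lambda$, be independent random vectors with a common distribution $H$, whose density $h$ is positive almost everywhere on $\R^d$. Starting from $\Sigma_0>0$ and $X_0\in\R^d$ with $n^\top X_0<0$, write
\begin{gather}
D_t=-n^\top X_t/\Sigma_t
\end{gather}
and construct generation $t\ge1$ as follows:
\begin{enumerate}
\item[(i)] $M_t^i$ is the first of $M_t^{i,1},M_t^{i,2},\dots$ that lies in $\{x:n^\top x<D_{t-1}\}$;
\item[(ii)] $M_t^{(1)},\dots,M_t^{(\lambda)}$ are the vectors $M_t^i$ ranked by decreasing first component $[\,\cdot\,]_1$;
\item[(iii)] $X_t=X_{t-1}+\Sigma_{t-1}M_t^{(1)}$ and $\Sigma_t=\eta(M_t^{(1)},\dots,M_t^{(\lambda)})\,\Sigma_{t-1}$.
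\end{enumerate}
We use the following terms:
\begin{enumerate}
\item[a)] The $M_t^{i,j}$ are the \emph{movements}, $\Sigma_t$ is the \emph{step size}, and $D_t$ is the \emph{normalized distance} to the constraint.
\item[b)] The rule $\eta$ is \emph{admissible} if, for each $\delta\ge0$, it is Lipschitz near at least one point $(x^1,\dots,x^\lambda)$ such that $[x^1]_1>\dots>[x^\lambda]_1$ and $n^\top x^1=\delta>n^\top x^i$ for $i\ge2$.
\end{enumerate}
\end{definition}

Locally Lipschitz rules are admissible, and so are rules depending only on the number of children that are better than their parent. For $\eta\equiv1$ we get the constant step-size model of Hole\v{n}a and Chotard \cite{source}. Only the first two components of the movements matter in that model, so their assumptions are covered by taking $d=2$. For other rules, the step size is updated from the ranked feasible movements after selection, as in \cite{cah15}, rather than from the raw draws as in \cite[Definition~1]{source}. Rules with a memory of earlier generations are not considered.

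All our conditions refer to a single generation without the constraint. Let $M^1,\dots,M^\lambda$ be independent with distribution $H$, rank them as in (ii), and put
\begin{gather}
Z=-n^\top M^{(1)},\qquad A=\frac1{\eta(M^{(1)},\dots,M^{(\lambda)})},\qquad W=\max_i n^\top M^i .
\end{gather}
Let $G(\delta)=\Pr(W<\delta)$, so that $G(\delta)\ge G(0)>0$ for $\delta\ge0$. The step size is called \emph{constant} if $A=1$ a.s., and \emph{adapted} otherwise. Define a scale $\ell$ and an increment $\xi$ by
\begin{gather}
(\ell(\delta),\xi)=
\begin{cases}
(\delta,\;Z)&\text{if the step size is constant,}\\
(\ln(1+\delta),\;\ln A)&\text{if it is adapted.}
\end{cases}
\end{gather}
In both cases, $\Pr(\xi\ne0)>0$. We write $\I_F$ for the indicator of $F$, $\E[Y;F]$ for $\E[Y\I_F]$, $y^+$ for $\max\{y,0\}$, and $\mu_+$ for the Lebesgue measure on $\R_+$. Markov chain terminology follows \cite{mt}.

\begin{proposition}\label{p1}
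Let $\eta$ be admissible.
\begin{enumerate}
\item $(D_t)$ is a homogeneous Markov chain on $\R_+$ with the kernel
\begin{gather}\label{ker}
P(\delta,F)=\Pr\big(A(\delta+Z)\in F\mid W<\delta\big).
\end{gather}
\item Let $(D_t^\delta)$ be the chain started at $\delta$, all these chains being driven by the same movements. There are independent copies $\xi_1,\xi_2,\dots$ of $\xi$ such that, for each $t$, almost surely
\begin{gather}\label{far}
D_t^\delta\to\infty\quad\text{and}\quad \ell(D_t^\delta)-\ell(\delta)\to S_t:=\xi_1+\dots+\xi_t\qquad(\delta\to\infty).
\end{gather}
\item The chain is $\psi$-irreducible and aperiodic. A Borel set is small if and only if it is contained in some $(0,\beta]$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Given the past and $D_{t-1}=\delta$, the $M_t^i$ are independent, each with distribution $H$ conditioned on $n^\top x<\delta$. Their joint law is therefore that of $(M^1,\dots,M^\lambda)$ given $W<\delta$. Now (\ref{ker}) follows from (iii).

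\item Compute $(A_t,Z_t,W_t,\xi_t)$ from the first draws $M_t^{1,1},\dots,M_t^{\lambda,1}$. If $D_{t-1}^\delta\to\infty$, then $W_t<D_{t-1}^\delta$ for large $\delta$. No resampling then takes place, and $D_t^\delta=A_t(D_{t-1}^\delta+Z_t)$. Induction on $t$ gives (\ref{far}).

\item We first show that each $\beta>0$ has an $\varepsilon_\beta\in(0,1]$ such that
\begin{gather}\label{acc}
\inf_{0<\delta\le\beta}P(\delta,F)>0\quad\text{whenever }\mu_+(F\cap(0,\varepsilon_\beta))>0 .
\end{gather}
Fix $\delta_0\in[0,\beta]$ and take the point given for $\delta_0$ by admissibility. On $(\R^d)^\lambda$ use orthonormal coordinates $(u,w)$ with $u=n^\top x^1$. For small $\kappa>0$, the point has a compact neighbourhood $U=[\delta_0-2\kappa,\delta_0+2\kappa]\times U'$ on which the ranking does not change, $n^\top x^i<\delta_0-\kappa$ for $i\ge2$, and $1/\eta$ is Lipschitz and at least some $c>0$.

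Let $\delta>0$, $|\delta-\delta_0|<\kappa$ and $w\in U'$. The map $u\mapsto(\delta-u)/\eta(u,w)$ on $[\delta-\kappa,\delta]$ has a Lipschitz constant $L$ independent of $\delta$ and $w$, and its range contains $(0,c\kappa)$. Hence the preimage of a Borel set $F\subset(0,c\kappa)$ has measure at least $\mu_+(F)/L$. By Fubini's theorem, the tuples in $U$ that are feasible at $\delta$ and lead into $F$ have volume at least $\mathrm{vol}(U')\mu_+(F)/L$. The volume on $U$ is finite and absolutely continuous with respect to $H^{\otimes\lambda}$. So if $\mu_+(F)>0$, then $P(\delta,F)$ is bounded away from $0$ for these $\delta$. Compactness of $[0,\beta]$ yields (\ref{acc}).

By (\ref{acc}), the chain can move from any state into $(0,1]$, and from there into any non-null subset of $(0,\varepsilon_1)$. Thus it is irreducible with respect to the restriction of $\mu_+$ to $(0,\varepsilon_1)$. Some cyclic class $F$ meets $(0,\varepsilon_1)$ in a non-null set, and $P(\delta,F)>0$ for $\delta$ in that set. So the period is~$1$.

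The state space is a countable union of small sets \cite[Proposition~5.2.4(ii)]{mt}, one of which meets $(0,\varepsilon_\beta)$ in a non-null set. By (\ref{acc}), it is reached from $(0,\beta]$ in one step with probability bounded away from $0$, so $(0,\beta]$ is small. Conversely, (\ref{far}) gives $P^t(\delta,(0,K])\to0$ as $\delta\to\infty$, for all $t$ and $K$. Hence no unbounded set is small. \qed
\end{enumerate}
\end{proof}

\section{Markov Chain Properties if Step Size Is Constant or Adapted}

For constant step size, Chotard, Auger and Hansen \cite{cah14} proved geometric ergodicity for Gaussian movements, with the weight $e^{\alpha\delta}$ and small $\alpha$. In \cite[Proposition~2]{source}, this was extended to continuous positive densities such that $|n^\top M^1|$ has an exponential moment and $\E Z<0$. The later version \cite{report} obtains positive Harris recurrence from a first moment and the same sign condition. For adapted step size, \cite{cah15} treats Gaussian movements with the rule of Example~\ref{csa} below. These results give sufficient conditions and do not identify the convergence rate. Proposition~\ref{main} gives a necessary and sufficient condition for every $H$ in Definition~\ref{def} and every admissible rule, together with exact rates.

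Several ideas used below have appeared elsewhere. Growth of the step size on linear functions serves as a sufficient condition for stability on unconstrained problems in \cite{ah,tah}. Necessary moment conditions for chains of random-walk type are given in \cite{jt}. In \cite{ghl,hl}, weighted rates are described through the essential spectral radius and the eigenvalues exceeding it, and formula (\ref{rate}) is of that kind. Exact weighted rates for reflected random walks and L\'evy processes can be found in \cite{ghl,sar}. In item~3 we use the first-entrance and last-exit decompositions of \cite{mt}. The summable-error argument in item~4 is in the spirit of the theory of asymptotically homogeneous chains \cite{dkw}.

Write $\|\nu\|=\sup_{|f|\le1}|\nu f|$. The chain is \emph{geometrically ergodic} if it has an invariant probability $\pi$ and there is $\gamma<1$ such that $\|P^t(\delta,\cdot)-\pi\|=O(\gamma^t)$ for each $\delta$. Its \emph{rate in total variation} is then
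\begin{gather}\label{r}
r=\sup_{\beta>0}\ \limsup_{t\to\infty}\ \sup_{\delta\le\beta}\|P^t(\delta,\cdot)-\pi\|^{1/t}.
\end{gather}
For $\alpha>0$, let $V_\alpha=e^{\alpha\ell}$. Thus $V_\alpha(\delta)$ is $e^{\alpha\delta}$ for constant and $(1+\delta)^\alpha$ for adapted step size. The chain is \emph{$V_\alpha$-geometrically ergodic} if it has an invariant probability with $\pi V_\alpha<\infty$ and, for some $c<\infty$, some $\gamma<1$ and all $t$,
\begin{gather}
\|P^t-\pi\|_\alpha:=\sup_{\delta>0}\ \sup_{|f|\le V_\alpha}\frac{|P^tf(\delta)-\pi f|}{V_\alpha(\delta)}\le c\gamma^t .
\end{gather}
Two classical theorems will be needed.

\begin{theorem}\label{tmt}
{\rm\cite[Theorems 15.0.1, 11.3.4 and 5.5.7]{mt}} For a $\psi$-irreducible aperiodic chain, consider the inequality $PV\le\gamma V+b\I_C$, where $\gamma\in(0,1)$, $b<\infty$, $C$ is small and $V$ takes values in $[1,\infty]$.
\begin{enumerate}
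\item If it holds with an everywhere finite $V$, then the chain is positive Harris recurrent, $\pi V<\infty$, and $\sup_{|f|\le V}|P^tf-\pi f|\le c\varrho^tV$ for some $c<\infty$ and $\varrho<1$.
\item If the chain is geometrically ergodic, then it holds for some $\gamma,b,C$ and some $V$ that is finite $\pi$-almost everywhere.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{tcr}
{\bfseries Cram\'er} {\rm(see \cite{cp})} If $S_N$ is a sum of $N$ independent copies of an arbitrary real random variable $\xi$, then $\Pr(S_N\ge0)^{1/N}\to\inf_{\alpha\ge0}\E e^{\alpha\xi}$ as $N\to\infty$.
\end{theorem}

\begin{proposition}\label{main}
In the setting of Definition~\ref{def}, let $\eta$ be admissible. Define
\begin{gather}
\varphi(\alpha)=\E e^{\alpha\xi},\qquad B(s)=\sup_{\delta\ge1}\delta^{-s}\,\E[(AZ^+)^s;W<\delta].
\end{gather}
Put $s_*=\infty$ if the step size is constant, and $s_*=\sup(\{0\}\cup\{s>0:B(s)<\infty\})$ if it is adapted. Let
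\begin{gather}
J=\{\alpha\in(0,s_*):\varphi(\alpha)<1\}.
\end{gather}
\begin{enumerate}
\item $(D_t)$ is geometrically ergodic if and only if $J\ne\emptyset$. It is then positive Harris recurrent, and $r<1$. For constant step size, $J\ne\emptyset$ is equivalent to
\begin{gather}\label{cc}
(\exists s>0)\ \E e^{-sn^\top M^1}<\infty\quad\&\quad
\int n^\top x\,H_1([x]_1)^{\lambda-1}h(x)\,dx\in(0,\infty],
\end{gather}
where $H_1$ is the distribution function of $[M^1]_1$. For adapted step size, it is equivalent to
\begin{gather}\label{ca}
(\exists s>0)\ \E A^s+B(s)<\infty\quad\&\quad \E\ln A\in[-\infty,0).
\end{gather}
\item For $0<\alpha<s_*$, the chain is $V_\alpha$-geometrically ergodic if and only if $\varphi(\alpha)<1$. For $\alpha>s_*$, it is not.
\item For each $\alpha\in J$,
\begin{gather}\label{rate}
\lim_{t\to\infty}\|P^t-\pi\|_\alpha^{1/t}=\max\{\varphi(\alpha),r\}.
\end{gather}
If $J\ne\emptyset$, this limit equals $\varphi(\alpha)$ for all sufficiently small $\alpha>0$.
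\item Let $J\ne\emptyset$ and $\E\,\ell(W^+)<\infty$. If the step size is adapted, let also $\E(AZ^+)^s<\infty$ for some $s>0$. Then there is $\alpha_n>0$ such that each $\alpha\in(0,\alpha_n)$ has a constant $c_\alpha<\infty$ with
\begin{gather}\label{two}
(\forall t\ge1)\quad\varphi(\alpha)^t\le\|P^t-\pi\|_\alpha\le c_\alpha\,\varphi(\alpha)^t .
\end{gather}
\end{enumerate}
\end{proposition}

The assumptions of \cite[Proposition~2, item~4]{source} imply (\ref{cc}) and $\E W^+<\infty$, so they already give (\ref{two}). Condition (\ref{cc}) requires no moment of the movements directed towards the constraint. Item~2 leaves undecided only the value $\alpha=s_*$, which can occur only for adapted step size.

\begin{proof}
\begin{enumerate}
\item \emph{The explicit conditions.} The function $\varphi$ is convex and $\varphi(0)=1$. Hence $J\ne\emptyset$ if and only if $s_*>0$ and $\varphi(\alpha)<1$ for some $\alpha>0$, and $J$ is then an interval with left endpoint $0$. If $\varphi(\alpha)<1$, Jensen's inequality gives $\E\xi\in[-\infty,0)$. Conversely, if $\varphi(s)<\infty$ for some $s>0$, then $(\varphi(\alpha)-1)/\alpha\downarrow\E\xi$ as $\alpha\downarrow0$, by monotone convergence. Since $B$ is finite on $(0,s_*)$, this gives (\ref{ca}). It also gives (\ref{cc}), because $M^{(1)}$ has the density $\lambda H_1([x]_1)^{\lambda-1}h(x)$ and
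\begin{gather*}
\Pr(-n^\top M^1>z)^\lambda\le\Pr(Z>z)\le\lambda\Pr(-n^\top M^1>z).
\end{gather*}

\emph{Sufficiency.} We claim that, for $\alpha\in J$,
\begin{gather}\label{drift}
\sup_{\delta>0}\frac{PV_\alpha(\delta)}{V_\alpha(\delta)}<\infty,\qquad
\lim_{\delta\to\infty}\frac{PV_\alpha(\delta)}{V_\alpha(\delta)}=\varphi(\alpha).
\end{gather}
For constant step size, the ratio is $\E[e^{\alpha Z};W<\delta]/G(\delta)$, and the claim is immediate. For adapted step size, it is $\E R_\delta^\alpha/G(\delta)$, where
\begin{gather*}
0\le R_\delta=\frac{1+A(\delta+Z)}{1+\delta}\,\I_{\{W<\delta\}}\le1+A+\frac{AZ^+}{1+\delta}\,\I_{\{W<\delta\}} .
\end{gather*}
Choose $s\in(\alpha,s_*)$. The $s$-th moment of the last term is at most $B(s)$ for all $\delta>0$, and $\E A^\alpha<\infty$. So the family $(R_\delta^\alpha)_{\delta>0}$ is uniformly integrable. As $R_\delta\to A$ a.s., (\ref{drift}) follows.

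The sets $(0,\beta]$ are small, so (\ref{drift}) allows us to apply Theorem~\ref{tmt} with $V=V_\alpha$. The chain is therefore $V_\alpha$-geometrically ergodic and positive Harris recurrent, and $r<1$.

\emph{Necessity.} Let the chain be geometrically ergodic, and put $\tau_\beta=\min\{t\ge1:D_t\le\beta\}$. We first find $\beta>0$ and $\gamma\in(0,1)$ such that
\begin{gather}\label{ret}
\Pr\nolimits_\delta(\tau_\beta>t)=O(\gamma^t)\quad\text{for each $\delta$ in an unbounded set.}
\end{gather}
If $\pi((\beta,\infty))=0$ for some $\beta$, this follows from $\Pr_\delta(\tau_\beta>t)\le P^t(\delta,(\beta,\infty))$. Otherwise take $V,\gamma,C$ from item~2 of Theorem~\ref{tmt}. By Proposition~\ref{p1}, $C\subset(0,\beta]$ for some $\beta$. Iterating $PV\le\gamma V$ on $(\beta,\infty)$ gives $\Pr_\delta(\tau_\beta>t)\le\gamma^tV(\delta)$ for $\delta>\beta$. The set $\{V<\infty\}$ is unbounded because it carries $\pi$. This proves (\ref{ret}).

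Now suppose that $J=\emptyset$. We shall find $N\ge1$, $p>\gamma^N$ and $\delta_1$ such that
\begin{gather}\label{trap}
(\forall\delta\ge\delta_1)\quad\Pr\nolimits_\delta(\tau_\beta>N,\ D_N\ge\delta_1)\ge p .
\end{gather}
The Markov property then gives $\Pr_\delta(\tau_\beta>kN)\ge p^k$ for all $k$ and all $\delta\ge\delta_1$, contradicting (\ref{ret}). There are two cases.

(a) Suppose that $\varphi(\alpha)\ge1$ for all $\alpha>0$. Since $\xi$ is not a.s.\ zero, this forces $\Pr(\xi>0)>0$. We have $\Pr(S_N>0)\ge\Pr(S_{N-1}\ge0)\Pr(\xi>0)$, so Theorem~\ref{tcr} provides $N$ and $p$ with $\Pr(S_N>0)>p>\gamma^N$. By (\ref{far}) and Fatou's lemma,
\begin{gather*}
\liminf_{\delta\to\infty}\Pr\nolimits_\delta(\tau_\beta>N,\ D_N>\delta)\ge\Pr(S_N>0),
\end{gather*}
which gives (\ref{trap}).

(b) Suppose that the step size is adapted and $s_*=0$. Choose $q\in(\gamma,1)$, then $a\in(0,1)$ with $\Pr(A>a)>q$, and then $s>0$ with $qa^s>\gamma$. By (\ref{far}), there is $\beta'>\max\{\beta,1\}$ such that
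\begin{gather}\label{slow}
(\forall\delta\ge\beta')\quad P(\delta,[a\delta,\infty))\ge q .
\end{gather}
There exist $\delta_1\ge\beta'$ and $u\ge1$ with
\begin{gather}\label{jump}
\Pr(AZ>u\delta_1,\ W<\delta_1)>u^{-s}.
\end{gather}
Indeed, otherwise $\E[(AZ^+/\delta)^{s/2};W<\delta]\le1+\int_1^\infty v^{-2}dv=2$ for all $\delta\ge\beta'$. For $1\le\delta\le\beta'$, the same expectation would be at most $2(\beta')^{s/2}$. Thus $B(s/2)$ would be finite, contrary to $s_*=0$.

Let $N\ge1$ satisfy $a^{-(N-1)}\le u<a^{-N}$, and start the chain at any $\delta\ge\delta_1$. The event in (\ref{jump}) is contained in $\{W<\delta\}$. By (\ref{ker}), $D_1>u\delta_1$ therefore has probability at least $u^{-s}\ge a^{sN}$. Given that event, (\ref{slow}) shows that with probability at least $q^{N-1}$,
\begin{gather*}
D_k\ge a^{k-1}u\delta_1\ge\delta_1\qquad(k=1\dots N).
\end{gather*}
So (\ref{trap}) holds with $p=(qa^s)^N$.

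\item Sufficiency was shown in item~1. Let the chain be $V_\alpha$-geometrically ergodic for some $\alpha>0$. By (\ref{far}) and Fatou's lemma,
\begin{gather}\label{low}
\|P^t-\pi\|_\alpha\ge\liminf_{\delta\to\infty}\frac{P^tV_\alpha(\delta)-\pi V_\alpha}{V_\alpha(\delta)}\ge\E e^{\alpha S_t}=\varphi(\alpha)^t .
\end{gather}
Hence $\varphi(\alpha)<1$. Moreover, $PV_\alpha/V_\alpha$ is bounded. For adapted step size, $PV_\alpha(\delta)\ge\E[(AZ^+)^\alpha;W<\delta]$, so $B(\alpha)<\infty$ and $\alpha\le s_*$.

\item The limit exists because $t\mapsto\|P^t-\pi\|_\alpha$ is submultiplicative. It is at least $\varphi(\alpha)$ by (\ref{low}). It is at least $r$ because $V_\alpha\ge1$ and $V_\alpha$ is bounded on each $(0,\beta]$.

For the upper bound, take $\beta>0$ and $C=(0,\beta]$, and let $Qf=P(\I_{C^c}f)$. Thus $Q^tf(\delta)=\E_\delta[f(D_t);\tau_\beta>t]$. Put
\begin{gather*}
q_t=\sup_{\delta>0}\frac{Q^tV_\alpha(\delta)}{V_\alpha(\delta)},\qquad
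e_t=\sup_{\delta\in C}\ \sup_{|f|\le V_\alpha}|P^tf(\delta)-\pi f| .
\end{gather*}
Split $\E_\delta[f(D_t)-\pi f]$ according to the value of $\tau_\beta$, and use $\Pr_\delta(\tau_\beta>k)\le q_kV_\alpha(\delta)$. This gives
\begin{gather}\label{first}
\|P^t-\pi\|_\alpha\le(1+\pi V_\alpha)\,q_t+\sum_{k=1}^tq_{k-1}e_{t-k}.
\end{gather}

Let $\max\{\varphi(\alpha),r\}<\gamma<1$. By (\ref{drift}), $\beta$ can be chosen so that $PV_\alpha\le\gamma V_\alpha$ outside $C$. Then $Q^tV_\alpha\le\gamma^{t-1}PV_\alpha$ for $t\ge1$, so $q_t=O(\gamma^t)$.

To bound $e_t$, let $|f|\le V_\alpha$ and $f_k=\I_CQ^kf$, so that $|f_k|\le q_kV_\alpha(\beta)$. Splitting according to the last visit to $C$ at the times $0\dots t$ gives
\begin{gather*}
P^tf=\I_{C^c}Q^tf+\sum_{k=0}^tP^{t-k}f_k .
\end{gather*}
Evaluate this identity at $\delta\in C$ and subtract its integral with respect to $\pi$. We obtain
\begin{gather*}
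e_t\le q_t\,\pi V_\alpha+V_\alpha(\beta)\sum_{k=0}^tq_k\sup_{\delta\in C}\|P^{t-k}(\delta,\cdot)-\pi\|=O(\gamma^t),
\end{gather*}
since $r<\gamma$. Now (\ref{first}) yields $\|P^t-\pi\|_\alpha=O(t\gamma^t)$, which proves (\ref{rate}). The last assertion holds because $r<1$ and, by dominated convergence, $\varphi(\alpha)\to1$ as $\alpha\downarrow0$.

\item The lower bound is (\ref{low}). Fix $\alpha_1\in J$, with $\alpha_1\le\min\{1,s\}$ if the step size is adapted. Fix $\varrho$ with $\max\{\varphi(\alpha_1),r\}<\varrho<1$, and choose $\alpha_n\in(0,\alpha_1)$ so that $\varphi>\varrho$ on $(0,\alpha_n)$.

Let $\alpha\in(0,\alpha_n)$. Since $V_\alpha\le V_{\alpha_1}$, item~3 applied to $\alpha_1$ gives $e_t=O(\varrho^t)$ for every $\beta$. By (\ref{first}), it suffices to find $\beta$ for which $q_t=O(\varphi(\alpha)^t)$. We do this by multiplying $V_\alpha$ by a bounded correction.

For a suitable constant $c$,
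\begin{gather}\label{err}
\frac{PV_\alpha(\delta)}{V_\alpha(\delta)}\le\varphi(\alpha)+\epsilon(\ell(\delta)),\quad\text{where }
\epsilon(x)=c\big(\Pr(\ell(W^+)\ge x)+e^{-\alpha x}\big).
\end{gather}
This follows from $1/G(\delta)\le1+\Pr(W\ge\delta)/G(0)$. For adapted step size, one also uses $(1+A\delta+AZ^+)^\alpha\le1+(A\delta)^\alpha+(AZ^+)^\alpha$, which holds as $\alpha\le1$. The function $\epsilon$ is nonincreasing, and it is integrable on $\R_+$ by assumption.

As $\varphi$ is convex and $\varphi(\alpha)>\varphi(\alpha_1)$, we have $\E[\xi e^{\alpha\xi}]=\varphi'(\alpha)<0$. So there are $L,\kappa>0$ with $\E[e^{\alpha\xi}\max\{\xi,-L\}]=-2\kappa$. For the chain started at $\delta$, write $x=\ell(\delta)$ and $\Delta=\ell(D_1)-x$. As $\delta\to\infty$, $\Delta$ converges in distribution to $\xi$ by (\ref{far}), while $\E_\delta e^{\alpha_1\Delta}$ stays bounded by (\ref{drift}). By uniform integrability, for large $\delta$,
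\begin{gather}\label{tilt}
\E_\delta[e^{\alpha\Delta}\max\{\Delta,-L\}]\le-\kappa .
\end{gather}

Define $g(x)=1-\kappa^{-1}\int_x^\infty\epsilon(y)\,dy$ and $\tilde V(\delta)=V_\alpha(\delta)\,g(\ell(\delta))^+\le V_\alpha(\delta)$. Choose $\beta$ so that all $\delta>\beta$ satisfy (\ref{tilt}) and $g(x)\ge\frac12\ge L\epsilon(x)/\kappa$. For these $\delta$,
\begin{gather*}
g(x+\Delta)^+\le g(x)+\kappa^{-1}\epsilon(x)\max\{\Delta,-L\},
\end{gather*}
because $g$ is concave and the right-hand side is nonnegative. Multiplying by $e^{\alpha\Delta}$ and using (\ref{err}) and (\ref{tilt}), we get
\begin{gather*}
\frac{P\tilde V(\delta)}{V_\alpha(\delta)}\le g(x)\big(\varphi(\alpha)+\epsilon(x)\big)-\epsilon(x)\le\varphi(\alpha)g(x).
\end{gather*}
Thus $P\tilde V\le\varphi(\alpha)\tilde V$ and $V_\alpha\le2\tilde V$ outside $C$. For $t\ge1$, it follows that $Q^tV_\alpha\le2Q^t\tilde V\le2\varphi(\alpha)^{t-1}PV_\alpha$. Together with (\ref{drift}), this gives $q_t=O(\varphi(\alpha)^t)$. \qed
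\end{enumerate}
\end{proof}

From now on, $\Phi$ is the standard normal distribution function, $\Nl$ is the maximum of $\lambda$ independent standard normal variables, and $c_\lambda=\E\Nl>0$.

\begin{example}
Let the step size be constant.
\begin{enumerate}
\item[(i)] Let $H$ be centred Gaussian with a nonsingular covariance matrix $\Gamma$. Regression on the first component gives $\E Z=-c_\lambda[\Gamma n]_1/\sqrt{\Gamma_{11}}$. So the chain is geometrically ergodic if and only if $\Gamma_{11}\cos\theta+\Gamma_{12}\sin\theta>0$. This fails, for instance, if $\Gamma_{11}=\Gamma_{22}=1$, $\Gamma_{12}=-0.9$ and $\theta=\pi/3$. The claims about all centred Gaussian distributions in \cite[Example~1]{source} and \cite[Proposition~5]{report} therefore need this restriction.
\item[(ii)] Let $d=2$, and let both marginals of $H$ have mean zero and exponentially bounded left tails. Let the copula of $H$ be at least the product copula pointwise, as the Gumbel copulas considered in \cite{source} are. The integral in (\ref{cc}) equals
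\begin{gather*}
\sum_{k=1}^2[n]_k\,\mathrm{Cov}\big([M^1]_k,\,H_1([M^1]_1)^{\lambda-1}\big).
\end{gather*}
The first covariance is positive. The second is nonnegative by Hoeffding's covariance identity (see \cite{leh}). So the chain is geometrically ergodic, and (\ref{two}) holds for small $\alpha$, for all $\theta$ and $\lambda$. The right tails may even have infinite variance.
\end{enumerate}
\end{example}

\begin{example}\label{csa}
The rule for which stability is proved in \cite{cah15} is cumulative step-size adaptation with cumulation parameter $1$:
\begin{gather*}
\eta(x^1,\dots,x^\lambda)=\exp\Big(\frac{\|x^1\|^2-d}{2d\,d_\sigma}\Big),\qquad d_\sigma>0 .
\end{gather*}
Here $A$ and $AZ$ are bounded, so $s_*=\infty$. For every $H$ in Definition~\ref{def}, (\ref{ca}) shows that the chain is geometrically ergodic if and only if $\E\|M^{(1)}\|^2\in(d,\infty]$. Isotropic Cauchy movements satisfy this for all $\lambda\ge2$, whereas with constant step size they never give a geometrically ergodic chain.

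For standard Gaussian movements, two integrations by parts give
\begin{gather*}
\E\|M^{(1)}\|^2-d=\E\Nl^2-1=\tfrac12\lambda(\lambda-1)(\lambda-2)\int_\R(\Phi')^3\Phi^{\lambda-3}.
\end{gather*}
So the chain is geometrically ergodic exactly when $\lambda\ge3$. In that case, (\ref{two}) holds for small $\alpha$ with
\begin{gather*}
\varphi(\alpha)=e^{\alpha/(2d_\sigma)}\Big(1+\frac{\alpha}{d\,d_\sigma}\Big)^{-(d-1)/2}\,\E\exp\Big(-\frac{\alpha\Nl^2}{2d\,d_\sigma}\Big).
\end{gather*}
\end{example}

\section{Investigation of Gaussian Movements by Means of Monotonicity}

The only quantity in (\ref{rate}) that is not explicit is $r$, and we do not determine it in general. This section studies it in the model of \cite{cah14}, which has standard Gaussian movements and constant step size. Stochastic monotonicity was used to find convergence rates, in particular for reflected random walks, by Lund and Tweedie \cite{lt}. We combine it with a comparison of derivatives of test functions, a device known for diffusions from \cite{cw}.

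\begin{proposition}\label{gauss}
Let $H$ be standard Gaussian and $\eta\equiv1$, so that
\begin{gather}\label{phig}
\varphi(\alpha)=e^{\alpha^2\sin^2\theta/2}\;\E e^{-\alpha\Nl\cos\theta},
\end{gather}
and put $\rho=\min_{\alpha>0}\varphi(\alpha)<1$.
\begin{enumerate}
\item For all $\lambda$ and $\theta$, $r\ge\rho$.
\item For each $\lambda\ge2$ there is $\theta_\lambda<\pi/2$ such that $r=\rho$ for $\theta\in(\theta_\lambda,\pi/2)$. For these angles, the limit (\ref{rate}) equals $\varphi(\alpha)$ for every $\alpha\in J$.
\item For each sufficiently large $\lambda$, $r>\rho$ for all sufficiently small $\theta>0$. In particular, $r$ cannot be omitted from (\ref{rate}).
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with facts needed in all three parts. Let $\alpha_\theta$ be the minimizer of $\varphi$, and let $m=\Phi'/\Phi$, so that $G'/G=\lambda m$.

At the state $\delta$, the distances $y_i=\delta-n^\top M_1^i$ of the children are independent, with density proportional to $e^{\delta y-y^2/2}$ on $\R_+$. We can write $[M_1^i]_1=\delta\cos\theta-T_i$, where $T_i=y_i\cos\theta+v_i\sin\theta$ and the $v_i$ are standard normal, independent of each other and of the $y_i$. The next state $D_1$ is the $y_i$ with the smallest $T_i$. Differentiating the joint density in $\delta$ gives, for measurable $|f|\le1$,
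\begin{gather}\label{cov}
(Pf)'(\delta)=\mathrm{Cov}_\delta\Big(f(D_1),\sum_iy_i\Big),\qquad|(Pf)'|\le\sqrt{2\lambda},
\end{gather}
because $\mathrm{Var}\,y_i\le1/\Phi(\delta)\le2$.

The $y_i$, and hence $\min_iT_i$, are stochastically increasing in $\delta$. Given $\min_iT_i=z$, the density of $D_1$ on $\R_+$ is proportional to
\begin{gather*}
\exp\Big(y\Big(\delta+\frac{z\cos\theta}{\sin^2\theta}\Big)-\frac{y^2}{2\sin^2\theta}\Big).
\end{gather*}
This law is stochastically increasing in both $\delta$ and $z$. Therefore \emph{$P$ maps nondecreasing functions to nondecreasing functions}.

Let $f$ be bounded, nondecreasing and nonconstant, and let $\gamma>0$ and $N\ge1$. Then
\begin{gather}\label{test}
P^Nf-\gamma^Nf\text{ is nondecreasing}\quad\Longrightarrow\quad r\ge\gamma .
\end{gather}
Indeed, by induction, $P^{jN}f-\gamma^{jN}f$ is nondecreasing for all $j$. For $\delta<\delta'$ with $f(\delta)<f(\delta')$, this gives $P^{jN}f(\delta')-P^{jN}f(\delta)\ge\gamma^{jN}(f(\delta')-f(\delta))$, and (\ref{test}) follows from (\ref{r}).

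Finally, given $W=w$, one of the $n^\top M^i$ equals $w$, and the others are independent standard normal variables conditioned to be below $w$. The components orthogonal to $n$ are unaffected. We always use this version of the conditional law.

\begin{enumerate}
\item Let $f$ be continuously differentiable on $[0,\infty)$, with $f'$ bounded and $0\le f\le K$. Differentiating $Pf(\delta)=G(\delta)^{-1}\int_{-\infty}^\delta\E[f(\delta+Z)\mid W=w]\,G'(w)\,dw$ gives
\begin{gather*}
(Pf)'(\delta)=P(f')(\delta)+\lambda m(\delta)\big(\E[f(\delta+Z)\mid W=\delta]-Pf(\delta)\big).
\end{gather*}
So $Pf$ has the properties required of $f$, and $(Pf)'\ge P(f')-K\lambda m$. By iteration,
\begin{gather}\label{iter}
(P^Nf)'\ge P^N(f')-K\lambda\sum_{j=0}^{N-1}P^jm .
\end{gather}

Let $0<\gamma<\rho$. Let $\widetilde{\Pr}$ be the law under which the increments of $S_N$ are tilted by the factor $e^{\alpha_\theta\xi}/\rho$. They then have mean $\varphi'(\alpha_\theta)/\rho=0$ and a finite positive variance. For $|x|\le2\sqrt N$,
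\begin{gather*}
\Pr(|x+S_N|\le\sqrt N)\ge\rho^Ne^{-3\alpha_\theta\sqrt N}\,\widetilde{\Pr}(|x+S_N|\le\sqrt N).
\end{gather*}
By the central limit theorem, the last probability is bounded away from $0$, uniformly in these $x$ and in large $N$. Fix $N$ for which the left-hand side is at least $2\gamma^N$ for all these $x$.

Take a continuous $\zeta$ with $\I_{[-\sqrt N,\sqrt N]}\le\zeta\le\I_{[-2\sqrt N,2\sqrt N]}$. For $L>2\sqrt N$, put $f(y)=\int_{-\infty}^{y-L}\zeta$, so that we can take $K=4\sqrt N$. As $L\to\infty$, the chain started at $L+x$ coincides with $L+x+S_t$ for $t\le N$ with probability tending to $1$, uniformly in $|x|\le2\sqrt N$. Also, $m$ is bounded on $\R_+$ and vanishes at infinity. So the right-hand side of (\ref{iter}) at $L+x$ converges uniformly to $\E\zeta(x+S_N)\ge2\gamma^N$.

For large $L$, we thus have $(P^Nf)'\ge\gamma^N\ge\gamma^Nf'$ on the support of $f'$. Elsewhere, $(P^Nf)'\ge0=f'$ by monotonicity. Now (\ref{test}) gives $r\ge\gamma$, and we let $\gamma\uparrow\rho$.

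\item For $\alpha\in(0,1]$ put $\chi=(e^{\alpha Z}-1)/\alpha$, and for $\alpha=0$ put $\chi=Z$. Define
\begin{gather*}
a(\delta)=\E[\chi\mid W<\delta],\qquad b(\delta)=\E[\chi\mid W=\delta].
\end{gather*}
Then $PV_\alpha=(1+\alpha a)V_\alpha$, $\varphi(\alpha)=1+\alpha\E\chi$ and $a'=\lambda m(b-a)$. For $\alpha>0$, the inequality $(PV_\alpha)'\le\varphi(\alpha)V_\alpha'$ is therefore equivalent to
\begin{gather}\label{key}
\alpha\,(a(\delta)-\E\chi)\le\lambda m(\delta)\,(a(\delta)-b(\delta)).
\end{gather}
We prove (\ref{key}) for all $\delta\ge0$ when $(\alpha,\theta)$ is close to $(0,\pi/2)$.

Let $c_1=\lambda2^\lambda\E e^{|n^\top M^1|}$, which depends only on $\lambda$. Since $|\chi|\le\sum_ie^{|n^\top M^i|}$ and $G(\delta)\ge2^{-\lambda}$, we have $|a|\le c_1$. Moreover, $-\chi\le-Z\le W$. For $\delta\ge0$, we also have $1-G(\delta)\le\lambda(1-\Phi(\delta))\le2\lambda\Phi'(\delta)$ and $\E[W;W\ge\delta]\le\lambda\Phi'(\delta)$. Hence
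\begin{gather}\label{left}
a(\delta)-\E\chi=(1-G(\delta))\,a(\delta)-\E[\chi;W\ge\delta]\le(2c_1+1)\,\lambda m(\delta).
\end{gather}

Given $W=\delta$, the child with $n^\top M^i=\delta$ is selected whenever its $v_i$ is the smallest, which has probability $1/\lambda$. The other children contribute at most $c_1$ to $b(\delta)$. Thus, for $\alpha>0$,
\begin{gather*}
b(\delta)\le c_1-\frac{1-e^{-\alpha\delta}}{\alpha\lambda}.
\end{gather*}
Put $\delta_0=2\lambda(2c_1+1)$. For $0<\alpha\le1/\delta_0$ and $\delta\ge\delta_0$, we have $(1-e^{-\alpha\delta})/\alpha\ge\delta_0/2$, and so $a(\delta)-b(\delta)\ge1$.

By dominated convergence, $a-b$ is continuous in $(\delta,\alpha,\theta)$ on the compact set $[0,\delta_0]\times[0,1]\times[\pi/4,\pi/2]$. At $\alpha=0$ and $\theta=\pi/2$, selection is independent of the $n^\top M^i$. There
\begin{gather*}
a=m,\qquad b=-\frac\delta\lambda+\Big(1-\frac1\lambda\Big)m,\qquad a-b=\frac{\delta+m(\delta)}\lambda>0 .
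\end{gather*}
So there is $c_2>0$ such that $a-b\ge c_2$ on $[0,\infty)$ whenever $\alpha>0$ and $(\alpha,\theta)$ is close to $(0,\pi/2)$. If also $\alpha\le c_2/(2c_1+1)$, then (\ref{left}) gives (\ref{key}).

Jensen's inequality in (\ref{phig}) and $\varphi(\alpha_\theta)<1$ imply $\alpha_\theta<2c_\lambda\cos\theta/\sin^2\theta$. Hence, for $\theta$ close to $\pi/2$, (\ref{key}) holds with $\alpha=\alpha_\theta$. Writing $V=V_{\alpha_\theta}$, this says that $\rho V-PV$ is nondecreasing. By monotonicity and induction, so is $\rho^tV-P^tV$.

Let $|f|\le1$ and $c=\sqrt{2\lambda}/\alpha_\theta$. By (\ref{cov}), both functions $cV\pm Pf$ are nondecreasing. Therefore so are
\begin{gather*}
c\rho^tV\pm P^{t+1}f=c(\rho^tV-P^tV)+P^t(cV\pm Pf).
\end{gather*}
This means that $|P^{t+1}f(\delta)-P^{t+1}f(\delta')|\le c\rho^t|V(\delta)-V(\delta')|$. Integrating in $\delta'$ with respect to $\pi$ yields
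\begin{gather*}
\|P^{t+1}(\delta,\cdot)-\pi\|\le c\rho^t\,(V(\delta)+\pi V),
\end{gather*}
where $\pi V<\infty$ because $\alpha_\theta\in J$. So $r\le\rho$, and item~1 gives equality.

\item Let $f(y)=\min\{y,1\}$. In the limiting case $\theta=0$, we have $D_1=\min_iy_i$ and $Pf(\delta)=\int_0^1(\Phi(\delta-y)/\Phi(\delta))^\lambda dy$. On $[-1,1]$, $m\le2$ and $m'\le-c_3$ for an absolute constant $c_3>0$. So, for $\delta\in[0,1]$,
\begin{align*}
(Pf)'(\delta)&=\int_0^1\lambda\big(m(\delta-y)-m(\delta)\big)\Big(\frac{\Phi(\delta-y)}{\Phi(\delta)}\Big)^\lambda dy\\
&\ge\int_0^1c_3\lambda ye^{-2\lambda y}dy\ge\frac{2c_4}\lambda,
\end{align*}
with an absolute constant $c_4>0$. By dominated convergence, the covariance in (\ref{cov}) is continuous in $(\delta,\theta)\in[0,1]\times[0,\pi/2]$. For fixed $\lambda$ and small $\theta>0$, we thus have $(Pf)'\ge c_4/\lambda$ on $(0,1]$, and $(Pf)'\ge0$ elsewhere. By (\ref{test}), $r\ge c_4/\lambda$.

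On the other hand, take $\alpha=2\ln\lambda$ in (\ref{phig}) and distinguish whether $\Nl\ge1$. This gives
\begin{gather*}
\limsup_{\theta\to0}\rho\le\E e^{-\alpha\Nl}\le\lambda^{-2}+e^{2\ln^2\lambda}\,\Phi(1)^{\lambda-1},
\end{gather*}
which is less than $c_4/\lambda$ for large $\lambda$. \qed
\end{enumerate}
\end{proof}

\begin{example}
In the setting of Proposition~\ref{gauss}, fix $\lambda$ and let $\theta\to\pi/2$. For bounded $\alpha$, (\ref{phig}) gives $\ln\varphi(\alpha)=\alpha^2/2-\alpha c_\lambda\cos\theta+O(\alpha^2\cos^2\theta)$. Since $\alpha_\theta=O(\cos\theta)$, item~2 yields
\begin{gather*}
1-r=\tfrac12c_\lambda^2\cos^2\theta+O(\cos^4\theta).
\end{gather*}
For $\lambda=2$, we have $c_\lambda=1/\sqrt\pi$, and the leading term is $\cos^2\theta/(2\pi)$.
\end{example}

\end{document}
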